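\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}_{\mathrm{NE}}}
\newcommand{\Cs}{C_{\mathrm{shift}}}
\newcommand{\Cu}{C_{\mathrm{uni}}}
\newcommand{\pref}{\pi^{\mathrm{ref}}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Fast Rates in $\alpha$-Potential Games via Score Tracking:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
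\maketitle

\begin{abstract}
Offline Potential Mirror Descent (OPMD) learns KL-regularized equilibria of
$m$-player $\alpha$-potential games from $n$ logged samples. Chen and Zhang
bound its Nash gap by an optimization term, a bias $m\alpha$, and a statistical
term of order $\tO(1/n)$. We give a short proof of this fast rate that uses only
the inequalities of Hoeffding and Pinsker and two telescoping sums. It also
improves the optimization rate from $1/\sqrt T$ to $1/T$. The bias term needs a
correction: with coefficient one the bound is false, and we exhibit three-player
games with arbitrarily small $\alpha$ in which every iterate has Nash gap at
least $1/100$. We prove the theorem with bias $\tO(m\alpha)$, where the hidden
factor is polylogarithmic in a constant already present in the bound. The
original inequality holds unchanged if the players respond one at a time.
\end{abstract}

\section{Introduction}

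Nash equilibria of general-sum games are PPAD-hard to compute
\citep{daskalakis2009}, so efficient learning relies on additional structure. In
an $\alpha$-potential game, one function records the effect of every unilateral
deviation up to an error $\alpha$ \citep{guo2023}. Players who improve their own
returns then climb this function, apart from that error.

In offline learning the rewards must also be estimated from a fixed dataset.
\citet{chen2026fast} study this problem under KL regularization. Their main
result, Theorem~6.1, states that after $T$ iterations the output $\tilde\pi$ of
OPMD satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:original}
\E_{t^*}[\Gap(\tilde\pi)]\le
\tO\Big(\frac{m\sqrt m}{\sqrt T}\Big)+m\alpha
+\tO\Big(\frac{m\eta\,\Cs\Cu\log(|\mathcal Q|/\delta)}{n}\Big).
\end{equation}
Their proof splits the gap into three parts, cancels first-order errors through
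a duality argument, and converts between logits and probabilities at the price
of the smallest reference probability. It also uses a smooth potential for the
\emph{estimated} game.

In this work we show that these steps can be dropped. Each OPMD policy is the
Gibbs distribution of a score vector, which is a running average of estimated
payoffs. A player's gap is at most $\eta/2$ times the \emph{squared} distance
between this score and the true payoff vector. We therefore track a single
error, and the fast rate comes from the square. Our contributions are as
follows.

\begin{itemize}
\item \textbf{A Short Proof}: We obtain the optimization and statistical terms
of \eqref{eq:original}, with bias $\tO(m\alpha)$, from three elementary lemmas
and the usual regression bound (Theorem~\ref{thm:opmd}). The potential belongs
to the true game and may be an arbitrary function. No constant depends on the
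smallest reference probability.

\item \textbf{A Necessary Correction}: We do not prove \eqref{eq:original} with
coefficient one on $m\alpha$, because that statement is false
(Theorem~\ref{thm:counter}). The coefficient must grow at least linearly in
$\log\Cs$. Ours grows at most cubically.

\item \textbf{Recovery of the Original Bound}: A sequential variant of the
algorithm satisfies \eqref{eq:original} exactly as written
(Proposition~\ref{prop:seq}).
\end{itemize}

\section{Related Work}

\paragraph{Potential Games.}
The closest earlier analysis is that of \citet{cen2022}, who study the same
update in exact potential games \citep{monderer1996} with known payoffs. We take
two ideas from them: the potential gains a multiple of the KL length of each
step, and the distance between score and payoff obeys a contracting recursion.
They bound the gap linearly in that distance and obtain a $1/\sqrt T$ rate. We
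square the recursion and carry the estimation error through it. Charging
$\alpha$ for each unilateral switch, and letting players respond sequentially,
are familiar from near-potential and $\alpha$-potential games
\citep{candogan2013,guo2023}. See \citet{anagnostides2022} and
\citet{etesami2026} for mirror descent in such games without a KL penalty in the
objective.

\paragraph{General-Sum Games.}
Offline guarantees for games commonly combine pessimism with unilateral coverage
\citep{cui2022}. KL regularization makes suboptimality quadratic in the reward
error, which gives $1/n$ rates for one agent \citep{zhao2024}, for zero-sum
games \citep{zhang2026}, and for general-sum games given an equilibrium oracle
\citep{chen2026pessimism}. Lemma~\ref{lem:gap} is a form of this principle. Our
counterexample builds on the instability of rock--paper--scissors when losses
outweigh wins \citep{gaunersdorfer1995,benaim2009}. Attaching extra actions to
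such a cycle is a known device \citep{viossat2007}, as is using KL divergence to
certify drift toward the boundary \citep{bailey2018}.

\section{Preliminaries}

We adopt the model of \citet{chen2026fast}.

\subsection{Contextual Games and KL-Regularized Objectives}

There are $m\ge2$ players with finite action sets $\mathcal A_i$. A context $x$
is drawn from $\rho$, and the joint action $\ba$ gives player $i$ the mean reward
$r_i(x,\ba)\in[0,1]$. All joint policies are products. Given a reference policy
$\pref$ and $\eta>0$, let
\[
V_i^\pi(x)=\E_{\ba\sim\pi(\cdot|x)}[r_i(x,\ba)]
-\eta^{-1}\KL\big(\pi_i(\cdot|x)\,\|\,\pref_i(\cdot|x)\big),
\qquad J_i(\pi)=\E_\rho[V_i^\pi].
\]
The total exploitability, or Nash gap, is
\[
\Gap(\pi)=\sum_{i=1}^m\E_\rho[\mathrm{gap}_i^\pi],\qquad
\mathrm{gap}_i^\pi(x)=\max_{\pi_i'}V_i^{\pi_i',\pi_{-i}}(x)-V_i^\pi(x).
\]

\subsection{The $\alpha$-Potential Structure}

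The game is \emph{$\alpha$-potential} if some real function $\Phi$ of the joint
policy satisfies
\begin{equation}\label{eq:potential}
\big|\,[J_i(\pi')-J_i(\pi)]-[\Phi(\pi')-\Phi(\pi)]\,\big|\le\alpha
\end{equation}
whenever $\pi$ and $\pi'$ have finite returns and differ only in player $i$. We
may assume $\alpha\le1$, since $\Phi=-\eta^{-1}\sum_i\E_\rho\KL(\pi_i\|\pref_i)$
always satisfies \eqref{eq:potential} with $\alpha=1$.

\subsection{Offline Learning Model}

The data are $n$ independent samples $(x_\tau,\ba_\tau,\mathbf r_\tau)$ with
$(x_\tau,\ba_\tau)\sim\mu$. Each $r_{\tau,i}$ lies in $[0,1]$ and has conditional
mean $r_i(x_\tau,\ba_\tau)$. Player $i$ has a finite class $\mathcal Q_i$ of
$[0,1]$-valued functions that contains $r_i$, and $\hat Q_i$ is the least-squares
fit in this class. We put $|\mathcal Q|=\max_i|\mathcal Q_i|$.

\subsection{Scores and Gibbs Policies}

We suppress the context when it is fixed and write $\nu_i=\pref_i(\cdot|x)$. The
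true and estimated payoff vectors of player $i$, and their difference, are
\[
q_i^\pi=\E_{\ba_{-i}\sim\pi_{-i}}[r_i(x,\cdot,\ba_{-i})],\qquad
\hat q_i^\pi=\E_{\ba_{-i}\sim\pi_{-i}}[\hat Q_i(x,\cdot,\ba_{-i})],\qquad
z_i^\pi=\hat q_i^\pi-q_i^\pi.
\]
A \emph{score} $g\in\mathbb R^{\mathcal A_i}$ defines the distribution
$\G_i(g)=\nu_ie^{\eta g}/\langle\nu_i,e^{\eta g}\rangle$. We call $\pi$ a
\emph{Gibbs profile} if, in every context, each $\pi_i$ has a score with entries
in $[0,1]$. In that case $\pi_i\le e^\eta\nu_i$. Hence $|V_i^\pi|\le1$ and
$\Gap(\pi)\le2m$.

\section{Data Coverage and Concentrability}

\begin{assumption}[Reference-Anchored Unilateral Concentrability,
\citealp{chen2026fast}]\label{ass:cov}
For every player $i$, every policy $\pi_i'$ and all $(x,\ba)$,
\[
\rho(x)\,\pi_i'(a_i|x)\,\pref_{-i}(\ba_{-i}|x)\le\Cu\,\mu(x,\ba).
\]
\end{assumption}

The data enter our bounds only through the quantity
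\[
\varepsilon_n=\frac{3\,\Cs\Cu\log(m|\mathcal Q|/\delta)}{n},
\qquad\text{where}\quad\Cs=e^{\eta(m-1)}.
\]

\section{Regularized Offline Potential Equilibrium}

The oracle method ROPE of \citet{chen2026fast} returns a regularized equilibrium
$\hat\pi$ of the estimated game. Equivalently,
$\hat\pi_i=\G_i(\hat q_i^{\hat\pi})$ for all players and contexts. Their
Theorem~5.1 follows from our argument in one line (Appendix~\ref{app:close}).

\begin{theorem}\label{thm:rope}
Under Assumption~\ref{ass:cov}, with probability at least $1-\delta$,
$\Gap(\hat\pi)\le m\eta\varepsilon_n/2$.
\end{theorem}

\section{Offline Potential Mirror Descent}

\subsection{The OPMD Algorithm}

Fix a step size $\gamma>0$, and set $\beta=\gamma/(\eta+\gamma)$ and
$s=\eta\beta\le\gamma$. OPMD starts at $\pi^1=\pref$ and updates all players
simultaneously by
\[
\pi_i^{t+1}\propto\nu_i^{\beta}\,(\pi_i^t)^{1-\beta}\exp(s\,\hat q_i^t).
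\]
Here a superscript $t$ on $q$, $\hat q$ or $z$ stands for $\pi^t$. The output is
$\tilde\pi=\pi^{t^*}$, with $t^*$ uniform on $\{1,\dots,T\}$. In terms of scores,
the update reads
\begin{equation}\label{eq:score}
\pi_i^t=\G_i(g_i^t),\qquad g_i^1=0,\qquad
g_i^{t+1}=(1-\beta)g_i^t+\beta\hat q_i^t.
\end{equation}
In particular, every iterate is a Gibbs profile.

\subsection{Statistical Guarantees}

\begin{theorem}\label{thm:opmd}
Let the game be $\alpha$-potential, let Assumption~\ref{ass:cov} hold, and let
$\gamma\le1/(2\sqrt m)$. With probability at least $1-\delta$, for all $T\ge1$,
\begin{equation}\label{eq:main}
\E_{t^*}[\Gap(\tilde\pi)]\le
\underbrace{\frac{m\eta+8m^2\eta^2}{2\beta T}}_{\text{optimization}}
+\underbrace{\kappa\,m\alpha}_{\text{bias}}
+\underbrace{(1+4m\eta^2)\,m\eta\,\varepsilon_n}_{\text{statistical}},
\qquad\kappa=\frac{2m\eta^2}{\beta}.
\end{equation}
\end{theorem}

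\paragraph{Comparison with the Original Bound.}
Some restriction on the step size is implicit in \eqref{eq:original}. Its proof
takes $\gamma\le1/(2L_\Phi)$ for a smoothness bound $L_\Phi$ of order $m$, and
ours allows steps of order $1/\sqrt m$. To compare the three terms, let
$\ell=\log\Cs$, so that $m\eta\le2\ell$.
\begin{enumerate}
\item \textbf{Optimization.} Like the original, we treat $\eta$ and $\gamma$ as
constants in this term, which is then $\mathcal O(m^2/T)$. It may be capped at
$2m$, and $\min\{m,m^2/T\}\le m\sqrt m/\sqrt T$. Moreover, $T\ge n$ iterations
now suffice for the $1/n$ rate, in place of $T\ge n^2$.
\item \textbf{Statistics.} Since $1+4m\eta^2\le1+8\ell^2$, this is the last term
of \eqref{eq:original}.
\item \textbf{Bias.} For $\gamma\ge1/(2m)$ we have
$\kappa\le(8\ell^2+32\ell^3)/m$. For every admissible $\gamma$,
Remark~\ref{rem:lazy} lowers $\kappa$ to $4m\eta^3\le32\ell^3/m^2$. The bias is
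thus $\tO(m\alpha)$, and \eqref{eq:original} holds as written when
$4m\eta^3\le1$.
\end{enumerate}

The coefficient of the bias cannot be one in general, nor any absolute constant.

\begin{theorem}\label{thm:counter}
Let $0<\alpha\le2^{-12}$ and $\eta=2^{12}/\alpha$. There is a three-player
$\alpha$-potential game, with one context and reference policies of full
support, in which OPMD with exact rewards and any $\gamma\in(0,1]$ has
$\Gap(\pi^t)\ge1/100$ for all $t\ge1$.
\end{theorem}

To apply this, take $\mathcal Q_i=\{r_i\}$ and $\mu$ uniform, and let
$n,T\to\infty$. The right side of \eqref{eq:original} tends to $3\alpha<1/1000$,
so \eqref{eq:original} fails. A valid coefficient must be at least
$1/(300\alpha)=\Omega(\log\Cs)$ on these games. The discrepancy arises in
Lemma~B.1 of \citet{chen2026fast}. Its second step produces a term proportional
to $T\alpha^2$. Carried through the fourth step, that term acquires a
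problem-dependent factor, but the lemma records it as $m\alpha$.

A different update rule does achieve coefficient one.

\begin{proposition}\label{prop:seq}
Start from $\pref$, and in each round let one uniformly random player $i$ switch
to $\G_i(\hat q_i^t)$ while the others keep their policies. In an
$\alpha$-potential game under Assumption~\ref{ass:cov}, with probability at
least $1-\delta$ over the data,
\[
\E[\Gap(\pi^{t^*})]\le\frac{2m\sqrt m}{\sqrt T}+m\alpha
+\frac{m\eta\varepsilon_n}{2},
\]
where the expectation is over $t^*$ and the chosen players.
\end{proposition}

\subsection{Proof Sketch of Theorem~\ref{thm:opmd}}

The full argument occupies Appendices~\ref{app:gap}--\ref{app:synth}.

\paragraph{The Gap as a Squared Score Error.}
Hoeffding's lemma bounds the gap of player $i$ by
$\frac\eta2\|q_i^t-g_i^t\|_\infty^2$ (Lemma~\ref{lem:gap}).

\paragraph{Tracking and Potential Ascent.}
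By \eqref{eq:score}, this error contracts in each round, up to the estimation
error and the movement of the opponents (Lemma~\ref{lem:track}). Movement raises
the bounded potential, so its time average is small (Lemma~\ref{lem:ascent}).

\paragraph{Final Synthesis.}
Both lemmas involve the estimation error only through its square, whose mean is
at most $\varepsilon_n$ (Lemma~\ref{lem:stat}). Substituting one bound into the
other gives \eqref{eq:main}.

\section{Conclusion}

The fast rate of OPMD follows from tracking one squared error. The argument
needs no regularity of the potential and reaches the statistical limit after
order $n$ iterations. Simultaneous updates can amplify the bias $m\alpha$,
whereas sequential responses do not. For a fixed number of players, the
worst-case amplification lies between orders $\eta$ and $\eta^3$, and its exact
order remains open.

\appendix
\section{Proof}

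Sections~\ref{app:gap}--\ref{app:synth} prove Theorems~\ref{thm:rope}
and~\ref{thm:opmd}. Sections~\ref{app:bias} and~\ref{app:counter} concern the
coefficient of the bias. Throughout, $\|\cdot\|$ is the maximum norm. We use two
classical facts.
\begin{itemize}
\item \emph{Hoeffding's lemma}: if $X$ takes values in an interval of length
$L$, then $\log\E e^{X-\E X}\le L^2/8$.
\item \emph{Pinsker's inequality}: $\|P-P'\|_1\le\sqrt{2\KL(P\|P')}$. Hence the
means of a $[0,1]$-valued function under $P$ and $P'$ differ by at most
$\sqrt{\KL(P\|P')/2}$.
\end{itemize}

\subsection{The Gap as a Squared Score Error}\label{app:gap}

Fix a player and a context. Expanding $\log\G_i(g)$ gives the Gibbs identity
\begin{equation}\label{eq:gibbs}
f_g(p):=\langle p,g\rangle-\eta^{-1}\KL(p\|\nu_i)
=\eta^{-1}\log\langle\nu_i,e^{\eta g}\rangle-\eta^{-1}\KL(p\,\|\,\G_i(g)).
\end{equation}
Thus $\G_i(g)$ maximizes $f_g$. Note also that $V_i^\pi=f_{q_i^\pi}(\pi_i)$.

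\begin{lemma}[Quadratic gap]\label{lem:gap}
If $\pi_i=\G_i(g)$, then $\mathrm{gap}_i^\pi\le\frac\eta2\|q_i^\pi-g\|^2$.
\end{lemma}

\begin{proof}
Let $u=q_i^\pi-g$, so that $\G_i(q_i^\pi)\propto\pi_ie^{\eta u}$. By
\eqref{eq:gibbs} and Hoeffding's lemma,
\[
\eta\,\mathrm{gap}_i^\pi=\KL(\pi_i\,\|\,\G_i(q_i^\pi))
=\log\E_{\pi_i}[e^{\eta u}]-\E_{\pi_i}[\eta u]\le\tfrac12\eta^2\|u\|^2.
\qedhere
\]
\end{proof}

\subsection{Tracking and Potential Ascent}\label{app:dyn}

Measure the movement in round $t$ by
\[
K_i^t=\KL(\pi_i^t\|\pi_i^{t+1}),\qquad K^t=\sum_{i=1}^mK_i^t.
\]
Let $\pi^{t,j}$ be the profile in which players $1,\dots,j$ use $\pi^{t+1}$ and
the others use $\pi^t$. Since KL divergence is additive over products, Pinsker's
inequality gives
\begin{equation}\label{eq:drift}
\|q_i^{\pi^{t,j}}-q_i^t\|\le\sqrt{K^t/2}\qquad\text{for all }i,j.
\end{equation}
We write $\overline X=\frac1T\sum_{t=1}^T\E_\rho[X^t]$ for the average over
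rounds and contexts.

\begin{lemma}[Scores track payoffs]\label{lem:track}
The error $u_i^t=q_i^t-g_i^t$ satisfies
\[
\overline{\|u_i\|^2}\le\frac1{\beta T}+\frac{\overline K}{\beta^2}
+2\,\overline{\|z_i\|^2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:score},
\[
u_i^{t+1}=(1-\beta)u_i^t+\beta\big[(q_i^{t+1}-q_i^t)/\beta-z_i^t\big].
\]
Convexity of $\|\cdot\|^2$ and \eqref{eq:drift} with $j=m$ give
\[
\|u_i^{t+1}\|^2\le(1-\beta)\|u_i^t\|^2+K^t/\beta+2\beta\|z_i^t\|^2.
\]
Sum over $t\le T$, use $\|u_i^1\|\le1$, divide by $\beta T$, and average over
contexts.
\end{proof}

\begin{lemma}[Movement raises the potential]\label{lem:ascent}
If $s\le1/(2\sqrt m)$, then
\[
\frac{\overline K}{4s}\le\frac{2m}T+m\alpha
+2s\sum_{i=1}^m\overline{\|z_i\|^2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1 --- The gain of one player.}
The function $I(g)=f_g(\pi_i^{t+1})-f_g(\pi_i^t)$ is affine in $g$. By
\eqref{eq:gibbs}, $I(g_i^t)\le0$ and $I(g_i^{t+1})=K_i^t/\eta$. Since
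$g_i^{t+1}=(1-\beta)g_i^t+\beta\hat q_i^t$, it follows that
$I(\hat q_i^t)\ge K_i^t/s$. The true gain of player $i$ in passing from
$\pi^{t,i-1}$ to $\pi^{t,i}$ is $D_i^t:=I(q_i^{\pi^{t,i}})$. By Pinsker's
inequality and \eqref{eq:drift},
\[
D_i^t=I(\hat q_i^t)
+\langle\pi_i^{t+1}-\pi_i^t,\;q_i^{\pi^{t,i}}-\hat q_i^t\rangle
\ge\frac{K_i^t}s-\sqrt{2K_i^t}\,\Big(\sqrt{K^t/2}+\|z_i^t\|\Big).
\]
Now $\sum_i\sqrt{K_i^tK^t}\le\sqrt m\,K^t\le K^t/(2s)$ and
$\sqrt{2K_i^t}\,\|z_i^t\|\le K_i^t/(4s)+2s\|z_i^t\|^2$. Therefore
\[
\sum_iD_i^t\ge\frac{K^t}{4s}-2s\sum_i\|z_i^t\|^2.
\]

\emph{Step 2 --- The total gain.}
Any $\pi$ is reached from $\pref$ by switching each player once. A player's
return is at least $0$ before the switch and at most $1$ after it. So
\eqref{eq:potential} gives
\begin{equation}\label{eq:range}
\Phi(\pi)-\Phi(\pref)\le m(1+\alpha)\le2m.
\end{equation}
Applying \eqref{eq:potential} to each switch $\pi^{t,i-1}\to\pi^{t,i}$ and
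telescoping, we obtain
\begin{equation}\label{eq:budget}
\sum_{t\le T}\sum_i\E_\rho[D_i^t]\le\Phi(\pi^{T+1})-\Phi(\pref)+Tm\alpha
\le2m+Tm\alpha.
\end{equation}
Combine this with Step 1 and divide by $T$.
\end{proof}

\subsection{Synthesis of the Rates}\label{app:synth}

\subsubsection{The estimation error}

The next lemma combines the textbook least-squares bound with the change of
measure of \citet{chen2026fast}. We include its proof.

\begin{lemma}[Estimation]\label{lem:stat}
With probability at least $1-\delta$, every Gibbs profile $\pi$ and every player
$i$ satisfy $\E_\rho\|z_i^\pi\|^2\le\varepsilon_n$.
\end{lemma}

\begin{proof}
Fix $f\in\mathcal Q_i$ and let $Z=f-r_i$. On a sample with noise
$\zeta=r_{\tau,i}-r_i$, the squared loss of $f$ exceeds that of $r_i$ by
$Y_\tau=Z^2-2Z\zeta$. Hoeffding's lemma and $|Z|\le1$ give
\[
\E[e^{-Y_\tau}\mid x_\tau,\ba_\tau]\le e^{-Z^2/2}\le1-Z^2/3.
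\]
Least squares can select $f$ only if $\sum_\tau Y_\tau\le0$. By Markov's
inequality this has probability at most $\exp(-n\,\E_\mu[Z^2]/3)$. A union bound
shows that, with probability at least $1-\delta$, every $Z_i=\hat Q_i-r_i$
satisfies $\E_\mu[Z_i^2]\le3\log(m|\mathcal Q|/\delta)/n$.

A Gibbs profile has $\pi_{-i}\le\Cs\,\pref_{-i}$. Assumption~\ref{ass:cov},
applied to constant actions, gives
$\rho(x)\pref_{-i}(\ba_{-i}|x)\le\Cu\,\mu(x,\ba)$. Bounding the maximum over
$a_i$ by a sum and using Jensen's inequality,
\[
\E_\rho\|z_i^\pi\|^2
\le\E_\rho\sum_{\ba}\pi_{-i}(\ba_{-i}|x)\,Z_i(x,\ba)^2
\le\Cs\Cu\,\E_\mu[Z_i^2]\le\varepsilon_n.\qedhere
\]
\end{proof}

\subsubsection{Closing the bounds}\label{app:close}

We work on the event of Lemma~\ref{lem:stat}.

\begin{proof}[Proof of Theorem~\ref{thm:rope}]
Lemma~\ref{lem:gap} with $g=\hat q_i^{\hat\pi}$ gives
$\Gap(\hat\pi)\le\frac\eta2\sum_i\E_\rho\|z_i^{\hat\pi}\|^2
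\le m\eta\varepsilon_n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opmd}]
Apply Lemmas~\ref{lem:gap}, \ref{lem:track} and~\ref{lem:ascent} in turn,
recalling that $s=\eta\beta\le\gamma$:
\begin{align*}
\E_{t^*}[\Gap(\tilde\pi)]
&\le\frac\eta2\sum_i\overline{\|u_i\|^2}
\le\frac{m\eta}2\Big(\frac1{\beta T}+\frac{\overline K}{\beta^2}
+2\varepsilon_n\Big)\\
&\le\frac{m\eta}{2\beta T}
+\frac{2m^2\eta^2}{\beta}\Big(\frac2T+\alpha+2\eta\beta\varepsilon_n\Big)
+m\eta\varepsilon_n.
\end{align*}
This is \eqref{eq:main}.
\end{proof}

The proof also covers the hypothesis used by \citet{chen2026fast} in their
Lemma~B.1, that the \emph{estimated} game is $\alpha$-potential. In that case
apply Lemma~\ref{lem:ascent} with $\hat Q_i$ in place of $r_i$. Its last term
vanishes, and the factor $1+4m\eta^2$ in \eqref{eq:main} becomes $1$.

\subsection{Two Refinements of the Bias}\label{app:bias}

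\begin{remark}[Small step sizes]\label{rem:lazy}
The term $Tm\alpha$ in \eqref{eq:budget} can be replaced by $2sTm\alpha$, which
turns $\kappa$ into $2s\kappa=4m\eta^3$. The idea is to replace small moves by
rare ones.

By \eqref{eq:score}, $\pi_i^{t+1}\ge e^{-2s}\pi_i^t\ge(1-2s)\pi_i^t$. Hence
$\pi_i^{t+1}=(1-2s)\pi_i^t+2s\,w_i^t$ for a policy $w_i^t$ with bounded density
relative to $\pref_i$. Define random policies by $\sigma_i^1=\pref_i$ and,
independently over $i$ and $t$, let $\sigma_i^{t+1}$ be $w_i^t$ with probability
$2s$ and $\sigma_i^t$ otherwise. Then $\E\sigma_i^t=\pi_i^t$.

The unregularized returns $R_i(\pi)=\E_\rho\E_\pi[r_i]$ are multilinear in the
players' policies. They satisfy \eqref{eq:potential}, and hence
\eqref{eq:range}, with the potential
$\Phi+\eta^{-1}\sum_j\E_\rho\KL(\pi_j\|\pref_j)$. The KL penalties on the left of
\eqref{eq:budget} telescope to a nonpositive number. That side is therefore at
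most
\[
\sum_{t,i}\big[R_i(\pi^{t,i})-R_i(\pi^{t,i-1})\big]
=\E\sum_{t,i}\big[R_i(\sigma^{t,i})-R_i(\sigma^{t,i-1})\big]
\le2m+2sTm\alpha,
\]
because $\alpha$ is charged only when a policy actually changes.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:seq}]
Every profile visited is a Gibbs profile. By Lemmas~\ref{lem:gap}
and~\ref{lem:stat}, a player who has just switched has mean gap at most
$\eta\varepsilon_n/2$. A switch by player $i$ therefore raises $J_i$ by at least
$\E_\rho[\mathrm{gap}_i^{\pi^t}]-\eta\varepsilon_n/2$, and so
\[
\E[\Phi(\pi^{t+1})-\Phi(\pi^t)\mid\pi^t]
\ge\Gap(\pi^t)/m-\eta\varepsilon_n/2-\alpha.
\]
Summing over $t$ and using \eqref{eq:range} gives
$\E[\Gap(\pi^{t^*})]\le2m^2/T+m\alpha+m\eta\varepsilon_n/2$. Finally,
$\Gap\le2m$ and $\min\{2m,2m^2/T\}\le2m\sqrt m/\sqrt T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

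Two players cycle through rock--paper--scissors for stakes of order $\alpha$. A
third may bet on their actions for constant stakes. At every moment some bet is
profitable, but no bet is profitable on the running average, so the third player
almost never bets.

\paragraph{The game.}
Define a matrix $A$ on $\mathbb Z_3$ by $(Ap)_a=(p_{a-1}-2p_{a+1})/8$. Its
entries lie in $[-\frac14,\frac18]$. Let $\omega$ be the uniform distribution.
Every distribution $p$ satisfies
\begin{equation}\label{eq:rps}
\langle p,Ap\rangle\le0,\qquad
\langle p-\omega,Ap\rangle=\frac{\|p-\omega\|_2^2}{16},\qquad
\max_a(Ap)_a\ge\frac{1-7\min_ap_a}{32}.
\end{equation}
The first two follow from $\langle p,Ap\rangle=(\|p\|_2^2-1)/16$ and
$\langle\omega,Ap\rangle=-1/24$. For the third, rotate the indices so that $p_2$
is smallest, and note that $3(Ap)_1+(Ap)_2=(1-7p_2)/8$.

Players 1 and 2 act in $\mathbb Z_3$, and player 3 acts in
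$\mathbb Z_3\cup\{\bot\}$. Let $\phi(\ba)=0$ if $a_3=\bot$, and
$\phi(\ba)=\frac12[A(a_3,a_1)+A(a_3,a_2)]$ otherwise. The rewards are
\[
r_1=\tfrac12+\phi+\alpha A(a_1,a_2),\qquad
r_2=\tfrac12+\phi+\alpha A(a_2,a_1),\qquad
r_3=\tfrac12+\phi.
\]
They lie in $[0,1]$, and \eqref{eq:potential} holds with
$\Phi=\E_\pi[\phi]-\eta^{-1}\sum_i\KL(\pi_i\|\pref_i)$. Players 1 and 2 have the
reference $\nu\propto(1,1,e^{-12})$, for which $\min_a\nu_a\ge e^{-13}$ and
$\KL(\omega\|\nu)\ge3$. The reference of player 3 is proportional to $1$ on
$\bot$ and to $e^{-\eta/64}$ on each other action. Put
$\lambda=\eta\alpha=2^{12}$. Then $\eta\ge\lambda^2$ and
$\beta\le1/\eta\le\lambda^{-2}$.

\paragraph{The iterates.}
By symmetry, players 1 and 2 use the same policy $p^t$. Define
\[
b_t=1-\pi_3^t(\bot),\qquad
\xi^t(a)=\eta\,\E_{a_2\sim p^t,\,a_3\sim\pi_3^t}[\phi(a,a_2,a_3)],
\]
so that $\|\xi^t\|\le\eta b_t$. Let $y^1=e^1=0$,
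$y^{t+1}=(1-\beta)y^t+\beta p^t$ and $e^{t+1}=(1-\beta)e^t+\beta\xi^t$. With
$h^t=\lambda Ay^t+e^t$, the update \eqref{eq:score} gives
\[
p^t\propto\nu\exp(h^t),\qquad
\frac{\pi_3^t(k)}{\pi_3^t(\bot)}=\exp\big(\eta[(Ay^t)_k-\tfrac1{64}]\big)
\quad(k\in\mathbb Z_3).
\]
Also $h^{t+1}=h^t+\beta v^t$, where $v^t=\lambda Ap^t+\xi^t-h^t$. Let
$W_t=\log\langle\nu,\exp(h^t)\rangle$ and $L_t=\KL(\omega\|p^t)$. Then
\begin{gather}
\langle p^t,h^t\rangle=W_t+\KL(p^t\|\nu),\qquad
\langle\omega,h^t\rangle=W_t+\KL(\omega\|\nu)-L_t,\label{eq:WL}\\
W_{t+1}-W_t=\log\langle p^t,\exp(\beta v^t)\rangle.\label{eq:Wstep}
\end{gather}
We show by induction that
\[
\|e^t\|\le1,\qquad W_t\le2,\qquad L_t\ge3.
\]
All three hold at $t=1$. Suppose they hold at $t$.

\emph{Step 1 --- Player 3 rarely bets.}
We have $\lambda(Ay^t)_k\le h^t_k+1\le W_t+14\le16$, so $(Ay^t)_k\le1/256$.
Hence $b_t\le3\exp(-3\eta/256)\le1/\eta$. It follows that $\|\xi^t\|\le1$,
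$\|e^{t+1}\|\le1$ and $\|v^t\|\le\lambda/2+2\le\lambda$.

\emph{Step 2 --- The scores stay low.}
By \eqref{eq:rps} and \eqref{eq:WL}, $\langle p^t,v^t\rangle\le1-W_t$. Applying
Hoeffding's lemma to \eqref{eq:Wstep},
\[
W_{t+1}\le W_t+\beta(1-W_t)+\tfrac12\beta^2\lambda^2
\le(1-\beta)W_t+\tfrac32\beta\le2.
\]

\emph{Step 3 --- The cycle stays near the boundary.}
Since $3\le L_t\le\log(1/(3\min_ap^t_a))$, we have $\min_ap_a^t<1/60$, and thus
$\|p^t-\omega\|_2^2>1/10$. By \eqref{eq:WL}, \eqref{eq:Wstep} and Jensen's
inequality,
\[
L_{t+1}-L_t\ge\beta\langle p^t-\omega,v^t\rangle\ge-2\beta\lambda\ge-1.
\]
This settles the case $L_t\ge4$. If $L_t<4$, then \eqref{eq:WL} gives
$\langle p^t-\omega,h^t\rangle\le\KL(p^t\|\nu)+L_t\le17$. By \eqref{eq:rps},
\[
\langle p^t-\omega,v^t\rangle\ge\lambda/160-2-17>0.
\]
In both cases $L_{t+1}\ge3$, which completes the induction.

\paragraph{The gap.}
At every $t$, player 3 has value at most $\frac12+b_t\le\frac12+1/\eta$. Consider
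the deviation to the action $k$ that maximizes $(Ap^t)_k$. Its reward is
$\frac12+(Ap^t)_k$, and its KL penalty is at most $\frac1{64}+2/\eta$. By
\eqref{eq:rps} and $\min_ap^t_a<1/60$,
\[
\Gap(\pi^t)\ge\frac{1-7/60}{32}-\frac1{64}-\frac3\eta
=\frac{23}{1920}-\frac3\eta>\frac1{100}.
\]
This proves Theorem~\ref{thm:counter}.\qed

\end{document}
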